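# Generic Privacy Transformations: Exact Limits for Tempering and All Other Maps of Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for probabilistic programs often require a learned distribution to be independent of part of the data, or at least private with respect to it. Warrell and Gerstein suggested enforcing this with a fixed higher-order function that tempers the distribution. We ask how much privacy any such function can create. The function may be nonlinear, discontinuous and computationally unbounded. We require only that it keep events of probability at most $\eta$ below probability $\gamma$. We find the exact minimax leakage as the number $K$ of classifiers grows, for every $f$-divergence and every privacy notion satisfying the standard axioms. One of two maps is always asymptotically optimal after mixing with noise: the identity, or a form of tempering adapted to the privacy notion. For an $\varepsilon$-differentially private learner and $\eta=K^{-c}$, the best attainable parameter is $\varepsilon\min\{1,2/(1+c)\}$, even if a vanishing $\delta$ is allowed. Under Gaussian, Rényi and Kullback–Leibler privacy, amplification requires $1/\eta$ to be quasi-polynomial, stretched-exponential and tower-sized in $K$, respectively. Under $(\varepsilon,\delta)$-privacy with fixed $\delta>0$, nothing improves on mixing with noise.

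## 1 Introduction

In a higher-order probabilistic language, a posterior is a value that can be passed to other programs. Warrell and Gerstein [22] use this to treat PAC-Bayes bounds as higher-order functions, valid under independence conditions on their inputs. Joint training violates one of these conditions, since it makes the posterior depend on the auxiliary data. They propose to restore the condition approximately by applying a privacy-preserving transformation to the posterior, and then paying a differential privacy (DP) penalty as in [8]. As a generic choice they suggest, without analysis, the tempering map [22, Sec. 3.2]

$$T_\beta(p)(x)=\frac{p(x)^\beta}{\sum_y p(y)^\beta}.\tag{1}$$

Such a transformation sees the whole mass function $p$, so it can do more than ordinary post-processing, which sees one sample. However, it sees neither the data, nor the learner, nor the loss. This raises a basic question: *how much privacy can a generic transformation of posteriors create, and is tempering the right one?*

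We answer this question exactly in the limit of many classifiers. Since the transformation does not know what counts as failure, we require it to keep every event of probability at most $\eta$ below probability $\gamma$. Suppose the learner satisfies a privacy notion $\mathcal C$, and leakage is measured by an $f$-divergence $\Lambda$. Theorem 1 shows that the least achievable worst-case leakage tends to

$$(1-\gamma)\min\{\Lambda(\mathcal C),\,B(r)\},\qquad r=\lim_{K\to\infty}\frac{2\log K}{D(\eta/K)}.$$

Here $\Lambda(\mathcal C)$ is the worst-case leakage before the transformation, and $B(r)$ is the largest leakage of a pair whose log-likelihood ratio has range $r$. The *depth* $D(t)$ counts the changes of data needed under $\mathcal C$ to drive a probability from $1/2$ down to $t$. It follows that for pure DP either Eq. 1 or the identity is optimal. By contrast, Eq. 1 can destroy any privacy notion with unbounded privacy loss, and the logarithm implicit in it must then be replaced by the depth.

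Earlier work on amplification by post-processing concerns Markov kernels, which are linear in $p$ [3,10]. We show that kernels cannot improve on the first term of the minimum. Nonlinear maps are studied in locally private sampling [12,17], where exact minimax results are known. There, all pairs of inputs must become indistinguishable, so no existing guarantee is being amplified. Tempering has long been used to control the privacy of particular posteriors [21]. The closest positive result we know is [18, Lemma 4.1], which smooths and flattens an output law on the Euclidean ball to amplify pure privacy when the failure probability is exponentially small. The closest negative results concern selection from freely varying scores, where the exponential mechanism [15] is optimal up to constant factors [9,19]; Eq. 1 appears in [9] as the power mechanism. In our problem the input is itself a distribution, so the transformation has the further option of sampling from it. Our main contribution is a converse, with the exact constant, that covers this option together with every other nonlinear map.

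Section 2 introduces privacy notions and their depth. Section 3 states and proves the main theorem. Section 4 evaluates it for standard notions and draws consequences for tempering and overfitting. Two technical lemmas and the depth calculations are proved in the appendices.

## 2 Preliminaries: Privacy Notions for Stochastic Types

As in [22], $A'$ denotes the type of distributions over $A$, $F_0$ is a type of classifiers, and $F_1=F_0'$. All base types are finite, and $K=|F_0|$. Thus $K=2^b$ for a model described by $b$ bits. We write $|a|$ for the total mass of a measure, $\oplus$ for a sum of measures on disjoint sets, and $\bot$ for an extra point or the unit mass on it. Logarithms are natural. A *pair* consists of two distributions on the same finite set. A *post-processing* of a pair applies one Markov kernel to both members.

**Definition 1** (Privacy Notion). *A privacy notion is a class $\mathcal C$ of pairs which (a) is symmetric, (b) is closed under post-processing, (c) is convex and closed on each finite set, and (d) contains a pair $(p,q)$ with $p\ne q$.*

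Post-processing and convexity are the axioms of Kifer and Lin [14]. A learner is $\mathcal C$-private if its posteriors on neighboring samples always form a pair in $\mathcal C$. Examples include pure DP [7], approximate DP, Gaussian DP [5], Rényi DP [16], and a bound on the KL divergence in both directions. Every pair in $\mathcal C$ arises from a $\mathcal C$-private learner, namely one that returns $p$ or $q$ according to the label of the first example. Worst cases over learners and over pairs therefore coincide.

**Leakage.** Fix an $f$-divergence $\Lambda(p,q)=\sum_x q(x)f(p(x)/q(x))$, where $f$ is convex on $(0,\infty)$, $f(1)=0$, and the usual conventions apply at zero. We use its standard properties. It is nonnegative, jointly convex, lower semicontinuous on each finite set, and non-increasing under post-processing. It also satisfies

$$\Lambda\Big(\bigoplus_i a_ip_i,\ \bigoplus_i a_iq_i\Big)=\sum_i a_i\Lambda(p_i,q_i)\tag{2}$$

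for mixture weights $a_i$. Let $\Lambda(\mathcal C)=\sup_{(p,q)\in\mathcal C}\Lambda(p,q)$, and for $r\in[0,\infty]$ let

$$B(r)=\sup\big\{\Lambda(\mathrm{Ber}(u),\mathrm{Ber}(v)) : 0<v\le u<1,\ \operatorname{logit}u-\operatorname{logit}v\le r\big\}.\tag{3}$$

When the logit gap is $s$, the divergence in Eq. 3 equals $vf(e^s/z)+(1-v)f(1/z)$ with $z=1-v+ve^s$. This is continuous in $(v,s)\in[0,1]\times[0,\infty)$, so $B$ is continuous on $[0,\infty)$, and $B(0)=0$. By lower semicontinuity, $B(\infty)\ge\Lambda(\mathrm{Ber}(1),\mathrm{Ber}(0))\ge\Lambda(\mathcal C)$.

A pair has *range at most $r$* if its members have the same support, and $\log(p/q)$ takes values there in an interval of length $r$ [6]. Part (a) of the next lemma is a known reduction [4,13].

**Lemma 1** (Binary Reduction). *(a) A pair of range at most $r$ satisfies $\Lambda(p,q)\le B(r)$. (b) For every privacy notion $\mathcal C$ there is $\varepsilon_1>0$ such that $\mathcal C$ contains all pairs with $e^{-\varepsilon_1}q\le p\le e^{\varepsilon_1}q$.*

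*Proof.* Suppose $l_-q\le p\le l_+q$ with $0<l_-<1<l_+$. Write $p=(\vartheta l_++(1-\vartheta)l_-)q$ for a function $\vartheta$ with values in $[0,1]$. Set

$$v=\sum_x\vartheta(x)q(x)=\frac{1-l_-}{l_+-l_-},\qquad u=l_+v,$$

so that $1-u=l_-(1-v)$. The kernel $1\mapsto\vartheta q/v$, $0\mapsto(1-\vartheta)q/(1-v)$ sends $(\mathrm{Ber}(u),\mathrm{Ber}(v))$ to $(p,q)$. The logit gap is $\log(l_+/l_-)$. This proves (a), the case $p=q$ being trivial.

For (b), $\mathcal C$ contains some $(\mathrm{Ber}(x),\mathrm{Ber}(y))$ with $x>y$, and hence also $(\mathrm{Ber}(1-y),\mathrm{Ber}(1-x))$. Their average is $(\mathrm{Ber}(\frac{1+z}2),\mathrm{Ber}(\frac{1-z}2))$ with $z>0$. Mixing with a pair of fair coins, we may assume $z<1$. This is the binary pair above with $l_+=1/l_-=(1+z)/(1-z)$. $\square$

**Depth.** For $t\in[0,1]$ define

$$\psi(t)=\min\{s:(\mathrm{Ber}(t),\mathrm{Ber}(s))\in\mathcal C\},\qquad D(t)=\min\{j\ge0:\psi^j(1/2)\le t\},\tag{4}$$

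where $\psi^j$ is the $j$-th iterate and $\min\emptyset=\infty$. The function $\psi$ is convex, and $0\le\psi(t)\le t$. Hence $\kappa(t)=\psi(t)/t$ and $\psi$ are nondecreasing, and

$$\psi^j(at)\le a\,\psi^j(t)\qquad(0\le a\le1).\tag{5}$$

Put $\kappa_0=\kappa(0)=\lim_{t\downarrow0}\kappa(t)$. Lemma 1(b) gives $\kappa(1/2)<1$, so $\psi^j(1/2)\to0$, and $D(t)$ is finite for $t>0$.

If $(p,q)\in\mathcal C$, then $q(x)\ge\psi(p(x))$ for every $x$. Therefore

$$q(x)\ge\kappa_0\,p(x),\qquad D(q(x))\le D(p(x))+1,\tag{6}$$

and the same holds with $p$ and $q$ exchanged. In particular, if $\kappa_0=e^{-\varepsilon}>0$, then $\mathcal C$ implies pure $\varepsilon$-DP. If $\kappa_0=0$, we say that $\mathcal C$ has *unbounded privacy loss*.

## 3 Generic Privacy Transformations

**Definition 2** (Faithful Transformation). *A function $h:F_1\to F_1$ is $(\eta,\gamma)$-faithful if $p(E)\le\eta$ implies $h(p)(E)\le\gamma$, for all $p:F_1$ and all $E\subseteq F_0$.*

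Thus, whatever set of classifiers is deemed a failure on a given sample, a learner that fails with probability at most $\eta$ is turned into one that fails with probability at most $\gamma$. We impose no other condition on $h$. Its worst-case leakage, and the optimal leakage, are

$$\mathrm{Leak}(h)=\sup_{p,q:F_1,\ (p,q)\in\mathcal C}\Lambda(h(p),h(q)),\qquad L_K(\eta,\gamma)=\inf_{h\ (\eta,\gamma)\text{-faithful}}\mathrm{Leak}(h).$$

**Theorem 1** (Optimal Generic Amplification). *Fix a privacy notion $\mathcal C$, an $f$-divergence $\Lambda$, and $\gamma\in(0,1)$. Let $\eta_K\ge0$ tend to zero, and suppose that*

$$\frac{2\log K}{D(\eta_K/K)}\longrightarrow r\in[0,\infty].$$

*Then*

$$\lim_{K\to\infty}L_K(\eta_K,\gamma)=(1-\gamma)\min\{\Lambda(\mathcal C),\,B(r)\}.\tag{7}$$

We prove the two inequalities in turn, writing $D_K=D(\eta_K/K)$ throughout.

### 3.1 Upper Bounds via Tempering

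Alongside Eq. 1 we use *depth tempering*,

$$G_s(p)(x)\ \propto\ \exp\big(-\tfrac s2\,D(p(x))\big).\tag{8}$$

This is an exponential mechanism [15] whose score counts changes of data. It is in the spirit of inverse sensitivity [1] and of conversions between privacy and robustness [2], but its score is read from the posterior alone. Under pure DP, $D(t)$ is $\varepsilon^{-1}\log(1/t)+O(1)$, so Eq. 8 is a rounded form of Eq. 1.

*Proof of the upper bound in Theorem 1.* Call a sequence of maps $g:F_1\to F_1$ *safe* if $\sup\{g(p)(E):p(E)\le\eta_K\}\to0$. If $g$ is safe and $\gamma'<\gamma$, then $(1-\gamma')g+\gamma'\,\mathrm{Unif}$ is $(\eta_K,\gamma)$-faithful for large $K$. By joint convexity its leakage is at most $(1-\gamma')\mathrm{Leak}(g)$.

The identity is safe. Letting $\gamma'\uparrow\gamma$ gives the bound $(1-\gamma)\Lambda(\mathcal C)$. We may now assume $B(r)<\Lambda(\mathcal C)$, so that $r<\infty$. It suffices to find safe maps whose leakage is at most $B(s)$, for $s$ arbitrarily close to $r$.

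Suppose first that $\kappa_0=e^{-\varepsilon}>0$. By Eq. 6, pairs in $\mathcal C$ have range at most $2\varepsilon$. Hence $\Lambda(\mathcal C)\le B(2\varepsilon)$, and so $r<2\varepsilon$. Take $\beta\in(r/(2\varepsilon),1)$. Tempering multiplies the range by $\beta$, so $\mathrm{Leak}(T_\beta)\le B(2\beta\varepsilon)$. Since $\sum_xp(x)^\beta\ge1$, concavity gives

$$T_\beta(p)(E)\le K(\eta_K/K)^\beta\qquad\text{whenever }p(E)\le\eta_K.$$

This is zero if $\eta_K=0$. Otherwise $\eta_K/K<\psi^{D_K-1}(1/2)=e^{-(\varepsilon+o(1))D_K}$. The bound is then at most $\exp(-(\beta\varepsilon-r/2+o(1))D_K)$, which tends to zero. Thus $T_\beta$ is safe, and we let $\beta\downarrow r/(2\varepsilon)$.

Suppose next that $\kappa_0=0$, and take $s>r$. By Eq. 6, $G_s$ sends pairs in $\mathcal C$ to pairs of range at most $s$, so $\mathrm{Leak}(G_s)\le B(s)$. The sequence $\psi^j(1/2)$ now decays faster than any exponential, so $\Delta_K:=D(1/(2K))=o(\log K)$. Eq. 5 gives $\psi^{i+j}(1/2)\le2\psi^i(1/2)\psi^j(1/2)$, and hence $D_K\le D(\eta_K)+\Delta_K$.

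If $p(E)\le\eta_K$, every point of $E$ has depth at least $D(\eta_K)$. The most probable point of $F_0$ has depth at most $\Delta_K$. Therefore

$$G_s(p)(E)\le K\exp\big(-\tfrac s2(D_K-2\Delta_K)\big)\longrightarrow0.$$

Thus $G_s$ is safe, and we let $s\downarrow r$. $\square$

### 3.2 Lower Bounds for Arbitrary Transformations

**Symmetrization.** Call $h$ *symmetric* if $p(x)=p(y)$ implies $h(p)(x)=h(p)(y)$. For any $h$, the average of $\sigma^{-1}h(\sigma p)$ over all permutations $\sigma$ of $F_0$ defines a symmetric map. Averaging preserves faithfulness, and by joint convexity it does not increase leakage. It is therefore enough to treat symmetric maps.

A symmetric map can only move mass between level sets of $p$. We will construct a chain of posteriors in which every usable level set reveals the data. The posteriors have two parts. Level sets in the *bulk* reproduce a prescribed pair from $\mathcal C$. Level sets in the *tail* leak at least as much as a prescribed binary pair of range below $r$. The bulk also has a small uninformative remainder, on which $h$ could try to concentrate. We prevent this by giving each point of the remainder many twins of equal mass in the tail.

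**The bulk.** The first lemma is a classical analogue of the embezzling states of van Dam and Hayden [20], made exact by using a large box of prime exponents.

**Lemma 2** (Idle Randomness). *Let $\mathcal P$ be a finite family of distributions with rational entries on a set $A$, and let $\tau>0$. There is a distribution $\nu$ on a finite set $V$ with the following property. For each $\pi\in\mathcal P$, the set $A\times V$ splits into cells and a remainder, such that:*

*(a) the remainder has $\pi\otimes\nu$-mass in $(0,\tau]$;*

*(b) $\pi\otimes\nu$ is constant on each cell;*

*(c) the uniform distribution on each cell has $A$-marginal $\pi$.*

*Proof.* Let $\ell_1,\dots,\ell_d$, with $d\ge1$, be primes that include all those occurring in the numerators and denominators of the positive entries. Write $\ell^z=\prod_k\ell_k^{z_k}$. There is an integer $R\ge1$ such that every positive entry has the form $\pi(a)=\ell^{e_\pi(a)}$, with $e_\pi(a)\in\{-R,\dots,R\}^d$. Take $N>2R$. For each $z\in\{1,\dots,N\}^d$, let $V$ contain $\ell^z$ points of class $z$, each of $\nu$-mass $N^{-d}\ell^{-z}$.

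For $y\in\{R+1,\dots,N-R\}^d$, let cell $y$ consist of the points $(a,w)$ with $\pi(a)>0$ and $w$ of class $y+e_\pi(a)$. Each has mass $N^{-d}\ell^{-y}$, and exactly $\ell^y\pi(a)$ of them have first coordinate $a$. This proves (b) and (c). Each cell has mass $N^{-d}$, so the remainder has mass $1-(1-2R/N)^d$, which is at most $\tau$ for large $N$. $\square$

**Attaching a tail.** Say that two measures $a,b$ on a finite set have *cost at most* $z>0$ if $|a|,|b|\le z$ and

$$\Big(\frac az\oplus\big(1-\tfrac{|a|}z\big)\bot,\ \ \frac bz\oplus\big(1-\tfrac{|b|}z\big)\bot\Big)\in\mathcal C.$$

By convexity, a cost bound may be increased, and cost bounds add over disjoint sets. Suppose $a$ and $b$ are each constant on their common domain, with $|a|>0$. For $t\in(0,1]$,

$$\kappa(t)|a|\le|b|\le|a|\quad\Longrightarrow\quad(a,b)\text{ and }(b,a)\text{ have cost at most }|a|/t.\tag{9}$$

Indeed, the required pair is a post-processing of $(\mathrm{Ber}(t),\mathrm{Ber}(t'))$, where $t'=t|b|/|a|$ lies in $[\psi(t),t]$.

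**Lemma 3** (Room for a Tail). *Let $(P_0,Q_0)\in\mathcal C$, and let $\Omega$ be the union of their supports. Then $(P_0,Q_0)$ is a limit of pairs $(P,Q)$ with positive rational entries on $\Omega$, each having the following property for some $\xi>0$. A pair $(p,q)$ on $\Omega\sqcup T$, for any finite set $T$, belongs to $\mathcal C$ whenever $|p-P|\le\xi$ and $|q-Q|\le\xi$ pointwise on $\Omega$, and $(p|_T,q|_T)$ has cost at most $\xi$.*

The next lemma lets the tail descend to mass $\eta_K$ before it uses up the $K$ available points.

**Lemma 4** (Descent). *Under the hypotheses of Theorem 1, let $0<s<s_1<r$. There exist $\theta>1$ and $x_1\in(0,1/2]$ such that $\rho=\theta^2e^{s/2}$ satisfies $\rho\kappa(x_1)\le1$, and the nonincreasing sequence $x_{j+1}=\rho\,\psi(x_j)$ satisfies*

$$x_j\le\eta_K\qquad\text{for all large }K\text{ and all }j\ge(2/s_1)\log K.$$

Lemmas 3 and 4 are proved in Appendices A and B.

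*Proof of the lower bound in Theorem 1.* Let $L=\liminf_KL_K(\eta_K,\gamma)$. We may assume $r>0$ and $L<\infty$. Fix $(P,Q,\xi)$ as in Lemma 3, and $s,s_1,\theta,(x_j)$ as in Lemma 4. Fix a rational $u\in(0,1)$, and define $v$ by $\operatorname{logit}u-\operatorname{logit}v=s$. We will prove

$$L\ge(1-\gamma)\min\{\Lambda(P,Q),\ \Lambda(\mathrm{Ber}(u),\mathrm{Ber}(v))\}.\tag{10}$$

The permitted $(P,Q)$ approximate every pair in $\mathcal C$, and the permitted $(u,v)$ are dense among those in Eq. 3. By lower semicontinuity, Eq. 10 therefore implies the theorem.

Fix an integer $n\ge3$. Steps 1–3 construct posteriors $p_0,\dots,p_n$ for all large $K$.

**Step 1: The points of the tail.** Let $\Sigma$ be a finite alphabet in which a fraction $u$ of the letters have sign $+1$ and the rest have sign $-1$. Put $m_0=1$ and $m_{i+1}=\lceil e^sm_i\rceil$, so that $m_i\le e^{si}/(1-e^{-s})$. For an integer $I$ chosen below, let $\mathsf T$ consist of the triples $(i,k,\sigma)$ with $0\le i\le I$, $1\le k\le m_i$ and $\sigma\in\Sigma^n$, for which the walk

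$$d_t=2i+\operatorname{sgn}\sigma_1+\dots+\operatorname{sgn}\sigma_t\qquad(0\le t\le n)$$

stays nonnegative. Since $d_t=j$ forces $2i\le j+n$, there is a constant $C_0$, independent of $I$, with

$$|\{d_t=j\}|\le C_0e^{sj/2},\qquad|\mathsf T|\le C_0e^{sI}.\tag{11}$$

Let $1\le t<n$ and $j+n\le2I$. We claim that a uniformly random point of $\{d_t=j\}$, when this set is nonempty, satisfies

$$\Pr(\operatorname{sgn}\sigma_{t+1}=+1)\ge u,\qquad\Pr(\operatorname{sgn}\sigma_t=+1)\le v.\tag{12}$$

To see this, group the points by $i$ and by the sign pattern of $\sigma$. A group with $k_+$ positive signs has $m_i|\Sigma|^nu^{k_+}(1-u)^{n-k_+}$ members.

Changing sign $t+1$ from $-1$ to $+1$ preserves $d_t$ and nonnegativity. It is an injection on groups that multiplies their size by $u/(1-u)$. This gives the first inequality.

Next, change sign $t$ from $+1$ to $-1$, and replace $i$ by $i+1$. The walk rises by 2 before time $t$, and is unchanged from time $t$ on. The new index is allowed, since $2(i+1)\le j+n\le2I$. This injection multiplies group size by at least $e^s(1-u)/u=(1-v)/v$, which gives the second inequality.

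**Step 2: The masses of the tail.** Set $w_0=w_1=1$, and $w_{j+1}=\theta\kappa(x_j)w_j$ for $j\ge1$. By induction,

$$e^{sj/2}w_j=e^{s/2}\theta^{1-j}x_j/x_1\qquad(j\ge1).\tag{13}$$

Let $g_t$ be the measure on $\mathsf T$ that gives each point the mass $w_{d_t}$. Put

$$C_1=\frac{C_0}{x_1}\Big(1+\frac{\theta e^{s/2}}{\theta-1}\Big).$$

Eqs. 11 and 13 give

$$|g_t|\le C_1,\qquad g_t(\{d_t\ge J\})\le C_1x_J\quad(J\ge1).\tag{14}$$

Fix a point $x^\circ\in\mathsf T$ whose walk is $0,1,0,1,\dots$. It has $g_t(x^\circ)=1$ for every $t$.

**Step 3: The posteriors.** Choose $\tau>0$ with

$$2C_1n(n+1)\tau\le\min\{\xi,\ \theta-1,\ 1\}.\tag{15}$$

Apply Lemma 2 to the distributions $\pi_t=Q^{\otimes t}\otimes P^{\otimes(n-t)}$ on $\Omega^n$, for $0\le t\le n$. Let $\mathsf B=\Omega^n\times V$ and $b_t=\pi_t\otimes\nu$, and let $\partial_t\subseteq\mathsf B$ be the remainder for $\pi_t$. Define a set $\mathsf U$ and a measure $\chi$ on it by

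$$\mathsf U=\{(t,y,k):0\le t\le n,\ y\in\partial_t,\ 1\le k\le n\},\qquad\chi(t,y,k)=b_t(y).$$

Then $0<|\chi|\le n(n+1)\tau$. On $\mathsf B\sqcup(\mathsf U\times\mathsf T)$ define

$$p_t=\frac{b_t\oplus(\chi\otimes g_t)}{Z_t},\qquad Z_t=1+|\chi||g_t|.\tag{16}$$

Eqs. 14 and 15 give $1\le Z_t\le\min\{\theta,1+\xi\}$.

The sets $\mathsf B$ and $\mathsf U$ do not depend on $I$ or $K$. By Eq. 11, we can take $I=s^{-1}\log K-O(1)$ so that the construction uses at most $K$ points. Embed it in $F_0$, giving the unused points mass zero.

**Step 4: Consecutive posteriors form a pair in $\mathcal C$.** The product measures $b_{t-1}$ and $b_t$ differ only in their $t$-th factors, which are $P$ and $Q$. Hence $(p_{t-1},p_t)$ is a post-processing of the pair

$$\Big(\frac{P\oplus|\chi|g_{t-1}}{Z_{t-1}},\ \frac{Q\oplus|\chi|g_t}{Z_t}\Big)$$

on $\Omega\sqcup\mathsf T$. On $\Omega$, this pair is within $\xi$ of $(P,Q)$.

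Split $\mathsf T$ into blocks according to $(d_{t-1},d_t)$. Both measures are constant on each block. For each $j\ge0$ there are at most two blocks with $\{d_{t-1},d_t\}=\{j,j+1\}$, and each has at most $C_0e^{sj/2}$ points. There are three cases.

- If $j=0$, the ratio of the smaller mass to the larger is at least $1/\theta\ge\kappa(x_1)$. By Eq. 9, the block has cost at most $|\chi|C_0/x_1$.
- If $j\ge1$ and $x_j>0$, the ratio of the mass at height $j+1$ to the mass at height $j$ lies in $[\kappa(x_j),\theta^2\kappa(x_j)]\subseteq[\kappa(x_j),1]$. By Eqs. 9 and 13, the block has cost at most $|\chi|C_0e^{s/2}\theta^{1-j}/x_1$.
- If $j\ge1$ and $x_j=0$, both measures vanish on the block.

The total cost is at most $2C_1|\chi|\le\xi$. Lemma 3 now gives $(p_{t-1},p_t)\in\mathcal C$.

**Step 5: Where a transformation can put its mass.** Choose $K$ large, and a symmetric $(\eta_K,\gamma)$-faithful $h$, such that $\mathrm{Leak}(h)\le L+1/n$. Write $q_t=h(p_t)$.

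Each $y\in\partial_t$ has the same $p_t$-mass as its $n$ twins $((t,y,k),x^\circ)$, and distinct points have disjoint sets of twins. Symmetry therefore gives

$$q_t(\partial_t)\le1/n.\tag{17}$$

For an integer $i_0\in[s_1^{-1}\log K,\ I]$, let $W_t$ be the set of points of $\mathsf U\times\mathsf T$ with $|d_t-2i_0|\le n$. The length of the interval for $i_0$ tends to infinity with $K$. It thus contains $n(n+1)$ choices whose sets $W_t$ are disjoint for each $t$. Since $\sum_t|q_t|=n+1$, one of these choices satisfies

$$q_t(W_t)\le1/n\qquad\text{for all }t.\tag{18}$$

Fix that choice. The complement of $\partial_t\cup W_t$ in $F_0$ consists of three regions:

1. the cells of $\mathsf B$ for $\pi_t$;
2. the tail cells $\{y\}\times\{d_t=j\}$, with $y\in\mathsf U$ and $j<2i_0-n$;
3. the tail points with $d_t>2i_0+n$, together with the unused points.

Call their $q_t$-masses $a_t$, $a_t'$ and $a_t''$. By Eqs. 14 and 15 and Lemma 4, region 3 has $p_t$-mass at most $\eta_K$. Faithfulness and Eqs. 17–18 give

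$$a_t''\le\gamma,\qquad a_t+a_t'+a_t''\ge1-2/n.\tag{19}$$

On every cell of regions 1 and 2, $p_t$ is constant, and hence so is $q_t$.

**Step 6: Extracting the leakage.** For $1\le t\le n$, define a labeling $\lambda_t:F_0\to\Omega\sqcup\{\pm1\}\sqcup\{\bot\}$. A bulk point is labeled by its $t$-th coordinate in $\Omega^n$. A tail point with $i<i_0$ is labeled $\operatorname{sgn}\sigma_t$. All other points are labeled $\bot$. Since $|d_t-2i|\le n$, region 2 always receives sign labels, and region 3 always receives $\bot$.

Write $\lambda q$ for the image of $q$ under $\lambda$, and let $\mathrm{Ber}(u)$ give mass $u$ to $+1$. For $1\le t<n$, Lemma 2(c) and Eq. 12 give the pointwise inequalities

$$\lambda_{t+1}q_t\ \ge\ a_tP\oplus a_t'\mathrm{Ber}(u_t)\oplus a_t''\bot,\qquad\lambda_tq_t\ \ge\ a_tQ\oplus a_t'\mathrm{Ber}(v_t)\oplus a_t''\bot,$$

for some $u_t\ge u$ and $v_t\le v$. The same weights occur in both. Now average along the chain:

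$$\bar P=\frac1n\sum_{t=1}^n\lambda_tq_{t-1},\qquad\bar Q=\frac1n\sum_{t=1}^n\lambda_tq_t.$$

Step 4, post-processing and joint convexity give $\Lambda(\bar P,\bar Q)\le L+1/n$.

Let $a=\frac1n\sum_{t=1}^{n-1}a_t$, and define $a'$ and $a''$ likewise. Discarding the terms that involve $q_0$ and $q_n$, we obtain

$$\bar P\ge aP\oplus a'\mathrm{Ber}(\bar u)\oplus a''\bot,\qquad\bar Q\ge aQ\oplus a'\mathrm{Ber}(\bar v)\oplus a''\bot,\tag{20}$$

with $\bar u\ge u$ and $\bar v\le v$. By Eq. 19, $a''\le\gamma$ and $a+a'+a''\ge1-3/n$.

Let $n\to\infty$ along a subsequence on which $(a,a',a'',\bar u,\bar v)$ converges. In the limit, both inequalities in Eq. 20 are equalities, and $a+a'\ge1-\gamma$. The label set does not depend on $n$, so lower semicontinuity and Eq. 2 yield

$$L\ge a\,\Lambda(P,Q)+a'\,\Lambda(\mathrm{Ber}(\bar u),\mathrm{Ber}(\bar v)).$$

Finally, the affine map taking $\bar v$ to $v$ and $\bar u$ to $u$ has slope in $(0,1]$ and maps $[0,1]$ into itself. It is therefore induced by a binary kernel, and $(\mathrm{Ber}(u),\mathrm{Ber}(v))$ is a post-processing of $(\mathrm{Ber}(\bar u),\mathrm{Ber}(\bar v))$. This proves Eq. 10. $\square$

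## 4 Results

### 4.1 Standard Privacy Notions

**Pure privacy.** Theorem 1 determines the whole optimal privacy profile.

**Corollary 1** (Amplifying Pure DP). *Fix $\varepsilon,c>0$, $\varepsilon'\ge0$ and $\gamma\in(0,1)$, and put $r=2\varepsilon/(1+c)$. Let $\delta_K$ be the infimum of those $\delta$ for which some $(K^{-c},\gamma)$-faithful map turns every $\varepsilon$-DP learner into an $(\varepsilon',\delta)$-DP learner. Then*

$$\lim_{K\to\infty}\delta_K=(1-\gamma)\min\left\{\frac{(e^\varepsilon-e^{\varepsilon'})_+}{e^\varepsilon+1},\ \frac{(e^{r/2}-e^{\varepsilon'/2})_+^2}{e^r-1}\right\}.$$

*In particular, $\delta_K\to0$ if and only if $\varepsilon'\ge\varepsilon\min\{1,2/(1+c)\}$.*

*Proof.* Here $\psi(t)=e^{-\varepsilon}t$ for $t\le1/2$, so $D_K\sim(1+c)\varepsilon^{-1}\log K$. Take $f(x)=(x-e^{\varepsilon'})_+$. By the proof of Lemma 1, $\Lambda(\mathcal C)$ is attained by the binary pair with $l_\pm=e^{\pm\varepsilon}$, which gives the first term. Also,

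$$B(r)=\max_{0\le v\le1}\Big(\frac{ve^r}{1-v+ve^r}-e^{\varepsilon'}v\Big).$$

This is zero for $\varepsilon'\ge r$. Otherwise the maximum occurs where $1-v+ve^r=e^{(r-\varepsilon')/2}$, which gives the second term. $\square$

There is thus a threshold at $\eta=1/K$. For $c\le1$, no faithful transformation lowers $\varepsilon$ by any fixed amount. For $c>1$, tempering with $\beta$ just above $1/(1+c)$ gives pure $2\beta\varepsilon$-DP, and is optimal. The factor 2, which enters through the normalizer in Eq. 1, cannot be removed by any other transformation.

**Other notions.** The table gives the depth as $t\to0$, and the resulting value of $r$ at the critical scale of $\eta_K$. The entries are derived in Appendix C. We write $\mathrm{tow}(m)$ for a tower of $m$ exponentials, and $\log^*$ for the iterated logarithm.

| Privacy of the learner | $D(t)$, asymptotically | $1/\eta_K$ | $r$ |
|---|---|---|---|
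| $\varepsilon$-DP | $\varepsilon^{-1}\log(1/t)$ | $K^c$ | $2\varepsilon/(1+c)$ |
| $\mu$-Gaussian DP | $\mu^{-1}\sqrt{2\log(1/t)}$ | $\exp(c\log^2K)$ | $\mu\sqrt{2/c}$ |
| $(\alpha,\varepsilon)$-Rényi DP, $\alpha>1$ | $\log\log(1/t)\big/\log\frac\alpha{\alpha-1}$ | $\exp(K^c)$ | $\frac2c\log\frac\alpha{\alpha-1}$ |
| KL at most $\varepsilon$ in both directions | $\log^*(1/t)$ | $\mathrm{tow}(\lceil c\log K\rceil)$ | $2/c$ |
| $(\varepsilon,\delta)$-DP, fixed $\delta>0$ | bounded | any, including $\eta_K=0$ | $\infty$ |

In each of the first four rows, the optimal leakage tends to zero as $c\to\infty$. As $c\to0$, it tends to $(1-\gamma)\Lambda(\mathcal C)$, the value obtained by mixing with noise. In the last row, mixing with noise is optimal even among maps that are only required to keep mass $1-\gamma$ on the support of their input.

### 4.2 Kernels, Tempering and Overfitting

Any gain over mixing with noise in Theorem 1 is a nonlinear effect.

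**Proposition 1** (Linear Transformations). *If $h$ is restricted to Markov kernels, the limit in Theorem 1 is $(1-\gamma)\Lambda(\mathcal C)$, for every sequence $\eta_K\to0$.*

*Proof.* Mixing with the uniform distribution is a kernel, which gives the upper bound. Conversely, a symmetrized kernel keeps its input with some probability $a$, and otherwise moves uniformly to another point. Faithfulness at point masses gives $a\ge1-\gamma$. Apply the kernel to a pair $(P,Q)\in\mathcal C$ on a fixed set $\Omega\subseteq F_0$, and collapse $F_0\setminus\Omega$ to $\bot$. Along any subsequence on which $a$ converges, the result tends to $(aP\oplus(1-a)\bot,\ aQ\oplus(1-a)\bot)$. Lower semicontinuity and Eq. 2 finish the proof. $\square$

Nonlinear maps can also increase leakage. For Eq. 1, this happens as soon as the privacy loss is unbounded.

**Proposition 2** (Tempering Can Destroy Privacy). *Suppose $\kappa_0=0$, as in the last four rows of the table. For each fixed $\beta\in(0,1)$, the worst-case total variation leakage of $T_\beta$ tends to 1 as $K\to\infty$.*

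*Proof.* Let $U_1$ and $U_2$ be uniform on disjoint sets of size $m=\lfloor(K-1)/2\rfloor$. For $t\in(0,1)$, put $x=t/2$ and $y=\psi(t)/2$. By Eq. 9, the distributions

$$xU_1\oplus yU_2\oplus(1-x-y)\bot\qquad\text{and}\qquad yU_1\oplus xU_2\oplus(1-x-y)\bot$$

form a pair in $\mathcal C$. After tempering, the two blocks have unnormalized masses $m^{1-\beta}x^\beta$ and $m^{1-\beta}y^\beta$, while $\bot$ has unnormalized mass at most 1. The total variation distance therefore tends to $(1-\kappa(t)^\beta)/(1+\kappa(t)^\beta)$. Now let $t\to0$. $\square$

Finally, when $\eta$ is fixed, idle random parameters protect a learner's entire behavior from a faithful transformation, including any overfitting.

**Proposition 3** (Overfitting Persists). *Let $\mathcal A$ be a learner with finitely many possible samples and rational posteriors on $\Omega$, and let $\eta>0$. There is a data-independent distribution $\nu$ on a finite set $V$ with the following property. For every symmetric $(\eta,\gamma)$-faithful $h$ on $(\Omega\times V)'$ and every sample $S$, the $\Omega$-marginal of $h(\mathcal A(S)\otimes\nu)$ is at least $(1-\gamma)\mathcal A(S)$ pointwise.*

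*Proof.* Apply Lemma 2 to the posteriors of $\mathcal A$, with $\tau=\eta$. By faithfulness, $h$ puts mass at least $1-\gamma$ on the cells. By symmetry it is uniform within each cell, and each cell has marginal $\mathcal A(S)$. $\square$

Here the $V$-coordinate plays no role in prediction. If $\mathcal A$ has a large generalization gap with probability $z$, then the padded and transformed learner does so with probability at least $(1-\gamma)z$.

## 5 Discussion

We have determined the optimal leakage of a generic transformation of posteriors, for every privacy notion and every $f$-divergence. This locates the proposal of [22] precisely. If the learner is already purely private and its failure probability is $K^{-c}$ with $c>1$, tempering is an optimal way to lower the parameter that enters a private PAC-Bayes bound such as [8]. For $c\le1$, no faithful transformation lowers that parameter. If the privacy loss is unbounded, tempering at a fixed temperature gives no guarantee on large model spaces. Depth tempering takes its place, but is useful only at much smaller failure probabilities.

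The theorem has limitations. It is asymptotic in $K$ for a fixed privacy notion, and our construction gives no useful rate of convergence. It is a worst-case statement over learners, so particular families of posteriors may admit more amplification. It also concerns transformations that protect every event. Maps that use the geometry of the parameter space, as in [18], or that preserve only the Gibbs risk, need not be faithful in our sense. Whether the second kind can beat Eq. 7 remains open.

## Appendices

### A Room for a Tail

*Proof of Lemma 3.* Let $W=(P_0+Q_0)/2$, which is positive on $\Omega$. For $\zeta\in(0,1/2)$, put

$$P_1=(1-2\zeta)P_0+2\zeta W,\qquad Q_1=(1-2\zeta)Q_0+2\zeta W.$$

Let $0<\xi\le\zeta$. Suppose a pair $(p,q)$ on $\Omega\sqcup T$ is pointwise within $2\xi$ of $(P_1,Q_1)$ on $\Omega$, and that its restriction to $T$ has cost at most $\xi$. Write

$$p=(1-2\zeta)P_0+\zeta p^{(1)}+\zeta p^{(2)},$$

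where

$$p^{(1)}=W+\frac{p|_\Omega-P_1+p(T)W}{\zeta},\qquad p^{(2)}=\frac{p|_T}\zeta+\Big(1-\frac{p(T)}\zeta\Big)W.$$

Decompose $q$ in the same way, using $Q_0$ and $Q_1$. Each component has total mass 1.

The pair $(p^{(2)},q^{(2)})$ lies in $\mathcal C$. It is obtained from the pair witnessing cost at most $\zeta$ by replacing $\bot$ with a sample from $W$.

Since $p(T),q(T)\le\xi$, both $p^{(1)}$ and $q^{(1)}$ are pointwise within $3\xi/\zeta$ of $W$. Choose $\xi$, depending only on $\zeta$, $W$ and $\varepsilon_1$, so small that both lie between $e^{-\varepsilon_1/2}W$ and $e^{\varepsilon_1/2}W$. Lemma 1(b) then gives $(p^{(1)},q^{(1)})\in\mathcal C$, and convexity gives $(p,q)\in\mathcal C$.

Any positive rational pair $(P,Q)$ within $\xi$ of $(P_1,Q_1)$ therefore has the stated property. These pairs converge to $(P_0,Q_0)$ as $\zeta\to0$. $\square$

### B Descent

As in packing arguments [11], we compare the number of available outputs with the decay of probability that group privacy permits.

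*Proof of Lemma 4.* Choose $s_2\in(s_1,r)$. For large $K$,

$$D_K\le(2/s_2)\log K,\qquad\eta_K\ge K\psi^{D_K}(1/2).\tag{21}$$

Once $\rho\kappa(x_1)\le1$, the monotonicity of $\kappa$ makes $(x_j)$ nonincreasing.

*Case $\kappa_0=e^{-\varepsilon}>0$.* Since $\psi(t)\ge e^{-\varepsilon}t$, Eq. 21 gives $\eta_K\ge\frac12K^{1-2\varepsilon/s_2}$. Because $\eta_K\to0$, this forces $s_2<2\varepsilon$.

Define $\theta$ by $\theta^3=e^{(s_1-s)/2}$, and choose $x_1\in(0,1/2]$ with $\kappa(x_1)\le\theta e^{-\varepsilon}$. Then $\rho\kappa(x_1)\le e^{-z}$, where $z=\varepsilon-s_1/2>0$. For $j\ge(2/s_1)\log K$, we obtain

$$x_j\le e^{-z(j-1)}\le e^zK^{1-2\varepsilon/s_1}.$$

Since $s_1<s_2$, this is at most $\eta_K$ for large $K$.

*Case $\kappa_0=0$.* Take $\theta=2$, and an integer $M\ge1$ with $(1+1/M)/s_2<1/s_1$. Choose $x_1\in(0,1/2]$ with $\rho^{M+1}\kappa(x_1)\le1$. We claim that for every $j\ge1$,

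$$x_{j+k+1}\le\rho^{k-M}\psi^k(x_j)\qquad(0\le k\le M).$$

For $k=0$, we have $x_{j+1}=\rho\kappa(x_j)x_j\le\rho^{-M}x_j$. If the claim holds for some $k<M$, Eq. 5 gives

$$x_{j+k+2}\le\rho\,\psi\big(\rho^{k-M}\psi^k(x_j)\big)\le\rho^{k+1-M}\psi^{k+1}(x_j),$$

which proves the claim.

Taking $k=M$ and iterating yields $x_{1+(M+1)l}\le\psi^{Ml}(1/2)$ for every $l\ge0$. With $l=\lceil D_K/M\rceil$, the right side is at most $\eta_K$. By Eq. 21, the index on the left is at most $(1+1/M)D_K+M+2\le(2/s_1)\log K$ for large $K$. $\square$

### C Depth of Standard Privacy Notions

Pure DP was treated in Corollary 1. Below, $y_j=\log(1/\psi^j(1/2))$, which tends to infinity.

**Gaussian DP.** A pair is $\mu$-Gaussian DP exactly when it is a post-processing of $(N(\mu,1),N(0,1))$ [5]. The Neyman–Pearson lemma gives $\psi(t)=\Phi(\Phi^{-1}(t)-\mu)$, where $\Phi$ is the standard normal distribution function. Hence $\psi^j(1/2)=\Phi(-j\mu)$, and $D(t)\sim\mu^{-1}\sqrt{2\log(1/t)}$.

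**Rényi DP.** Let $t\to0$, and let $R_\alpha$ denote the Rényi divergence. Uniformly over $0<s\le t$,

$$e^{(\alpha-1)R_\alpha(\mathrm{Ber}(t)\|\mathrm{Ber}(s))}=t^\alpha s^{1-\alpha}+1+o(1),$$

while the reverse divergence is $o(1)$. Hence $t^\alpha\psi(t)^{1-\alpha}\to e^{(\alpha-1)\varepsilon}-1$, and $y_{j+1}=\frac\alpha{\alpha-1}y_j+O(1)$. It follows that $\log y_j\sim j\log\frac\alpha{\alpha-1}$, which gives the stated depth.

**KL privacy.** In the same regime, $\mathrm{KL}(\mathrm{Ber}(t)\|\mathrm{Ber}(s))=t\log(1/s)+o(1)$, and the reverse divergence is $o(1)$. Hence $y_{j+1}=(\varepsilon+o(1))e^{y_j}$. For a constant $C>|\log\varepsilon|$ and all large $j$, this gives

$$y_{j+1}-C\ge e^{y_j-C},\qquad y_{j+1}+C\le e^{y_j+C}.$$

Therefore $\log^*y_j=j+O(1)$, and $D(t)=\log^*(1/t)+O(1)$.

**Approximate DP.** For $t\le\delta$, the pair $(\mathrm{Ber}(t),\mathrm{Ber}(0))$ is $(\varepsilon,\delta)$-DP, so $\psi(t)=0$. The sequence $\psi^j(1/2)$ therefore reaches zero after finitely many steps, and $D$ is bounded on $[0,1]$.

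Substituting $t=\eta_K/K$ in each case gives the last column of the table.
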